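\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{What Self-organization Achieves in Platoons of Heterogeneous Vehicles: Exact Safe Sets,\\ Message Loss, and Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows what a platoon gains in provable safety by agreeing on its acceleration limits. We consider second-order vehicles with exactly known states and speed-dependent limits. The limits are \emph{ordered} if, from head to tail, acceleration limits never decrease and braking limits never increase; common limits are a special case. Ordered limits give three properties. The maximal safe set is described exactly by a test on pairs of vehicles. A safety layer with $2(M-1)$ messages per period, for $M$ vehicles and negligible latency, is collision-free under arbitrary message loss and least restrictive when no message is lost. For constant limits, merging into a prescribed formation is decided in quadratic time. Without ordering, each property can fail for constant limits that are arbitrarily close to each other. One deviating vehicle can make a platoon unsafe while all its proper subsets are safe. For certain six vehicles, no deterministic layer with a bounded number of messages is both loss-tolerant and exactly least restrictive. Merging two platoons becomes (weakly) NP-hard.
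\end{abstract}

\section{Introduction}

In cooperative adaptive cruise control (CACC), automated vehicles use on-board sensors and wireless messages to travel in tight platoons. The vehicles differ in how hard they can accelerate and brake, and their messages can be lost. Liu, Mair, Yang, Baldi, Frasca and Althoff \cite{liu} proposed to handle both difficulties by \emph{self-organization}: the vehicles agree by consensus on a group model, including common acceleration limits, and a provably-correct safety layer supervises the result. Their premise is that homogeneous behavior makes a platoon resilient. They prove convergence of the spacing errors, and they examine emergency braking, cut-ins and merging by simulation. This leaves a basic question open. Is self-organization only convenient for design, or does it provide guarantees that a heterogeneous platoon cannot obtain by any design?

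Safety of platoons has been studied along two lines. The first gives \emph{sufficient conditions}: emergency braking analysis \cite{lygeros}, fail-safe layers \cite{althoff}, their cooperative version tolerating communication failures and changing braking limits \cite{mair}, and funnel control under heterogeneous input limits \cite{trakas}. Typically, each vehicle must be able to stop behind a predecessor that brakes at its limit. Cooperating vehicles can do more, since a predecessor may brake gently, or accelerate, to protect its followers. The second line seeks \emph{exact conditions}. Least restrictive supervisors \cite{colombo,altche} override an input only when it would make a collision inevitable, but they are centralized. Zhou, Li and Ma \cite{zhou} studied feasibility for a stream of identical double integrators through extremal trajectories. Known hardness results concern intersections of many paths \cite{colombo,besa}, whereas a merge of a fixed number of lanes is polynomial in the scheduling model of \cite{besa}. To our knowledge, no earlier result separates what is achievable with and without agreement on the limits.

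This work proves three such separations for second-order vehicles with exactly known states. The relevant group property is weaker than homogeneity: the limits need only be \emph{ordered} along the platoon. The contributions are:
\begin{itemize}
\item[a)] We characterize the limits, possibly speed-dependent, for which a pairwise test gives the maximal safe set on a free road. They are the ordered ones, up to one irrelevant limit at each end of the platoon (Theorem~\ref{th:pair}). In contrast, one slightly weaker vehicle can defeat every test on proper subsets of the platoon (Theorem~\ref{th:slalom}).
\item[b)] If either the braking or the acceleration limits are ordered, and latency is negligible, $2(M-1)$ messages per period give a layer that is least restrictive and tolerates arbitrary message loss (Theorem~\ref{th:layer}). For six almost identical vehicles, no deterministic layer achieves both with any bounded number of messages (Theorem~\ref{th:generals}).
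\item[c)] For ordered constant limits, we decide in quadratic time whether any number of platoons can merge into a prescribed formation (Theorem~\ref{th:merge}). For two platoons of almost identical vehicles, the same problem is weakly NP-hard (Theorem~\ref{th:hard}).
\end{itemize}

Sec.~\ref{sec:model} introduces the model and the problems. Sec.~\ref{sec:safe} determines the safe set. Sec.~\ref{sec:design} treats communication failures and merging. Sec.~\ref{sec:example} gives a numerical example, and Sec.~\ref{sec:end} concludes.

\section{System structure and solution concept}\label{sec:model}

Number the vehicles $1,\dots,M$ from the head. Vehicle $i$ has position $q_i$ and must stay at least $\ell\ge0$ behind vehicle $i-1$. In the net positions $x_i=q_i+i\ell$, absence of collisions reads $x_1\ge\dots\ge x_M$. A \emph{curve} is a function $x$ of time with Lipschitz derivative $\dot x\in[0,V]$, where $V$ is the speed limit. It is \emph{admissible} for vehicle $i$ if
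\begin{equation}\label{eq:model}
-\beta_i(\dot x)\le\ddot x\le\alpha_i(\dot x)\quad\text{almost everywhere}.
\end{equation}
The limits $\alpha_i,\beta_i:[0,V]\to(0,\infty)$ are Lipschitz, so they can describe drag and finite engine power. Inequalities between functions are pointwise, and $u_\pm=\max(\pm u,0)$.

Let $U_i$ be the curve of full acceleration from the current state of vehicle $i$, continued at speed $V$. Let $L_i$ be the curve of full braking, continued at rest. Then $U_i$ is convex and $L_i$ is concave. By comparison of scalar differential equations, every admissible $x$ from that state satisfies
\begin{equation}\label{eq:tube}
\dot L_i\le\dot x\le\dot U_i,\qquad L_i\le x\le U_i .
\end{equation}
Conversely, a curve between $L_i$ and $U_i$ starts at that state.

An uncontrolled vehicle may drive ahead of the platoon. We denote its full-braking curve by $U_0$, and set $U_0=+\infty$ on a \emph{free road}. A \emph{plan} is a list of admissible curves from the current states with
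\begin{equation}\label{eq:plan}
U_0\ge x_1\ge\dots\ge x_M\quad\text{at all future times}.
\end{equation}
A state is \emph{safe} if it has a plan. A plan works against every motion of the vehicle ahead, and without a plan its full braking forces a collision. The safe states therefore form the maximal safe set.

\subsection{Ordered group model}

The limits are \emph{ordered} if
\begin{subequations}\label{eq:order}
\begin{align}
\alpha_1\le\alpha_2\le\dots\le\alpha_M,\label{eq:ordera}\\
\beta_1\ge\beta_2\ge\dots\ge\beta_M.\label{eq:orderb}
\end{align}
\end{subequations}
The max-min consensus of \cite{liu} produces common limits, which are ordered. A milder self-organization is to pass a running minimum once in each direction:
\begin{equation}\label{eq:derate}
\bar\alpha_i=\min_{k\ge i}\alpha_k,\qquad \bar\beta_i=\min_{k\le i}\beta_k .
\end{equation}
These are the largest ordered limits that do not exceed the physical ones. Reducing limits can shrink the safe set. Throughout, ``safe'' and ``least restrictive'' refer to the limits that the vehicles have agreed to use.

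\begin{remark}[Engine lag]\label{rem:lag}
The model in \cite{liu} has $\tau_i\dot a_i=-a_i+u_i$, with $a_i=\ddot x_i$. Let the limits be constant and take $\tau_0=\max_i\tau_i$. The homogenizing input of \cite{liu} is then the convex combination $u_i=(1-\tau_i/\tau_0)a_i+(\tau_i/\tau_0)u_{bl_i}$. So $a_i$ and $u_i$ respect the limits if $a_i(0)$ and $u_{bl_i}$ do. The output $\xi_i=x_i+\tau_0\dot x_i$ satisfies $\ddot\xi_i=u_{bl_i}$, and our results apply to it. Since $x_i$ is a first-order low-pass of $\xi_i$, the order and speed constraints pass from $\xi$ to $x$ if they hold initially. For this model, exactness refers to the constraints on $\xi$, which demand a time to collision of at least $\tau_0$.
\end{remark}

\subsection{Provably-correct safety layer}\label{sec:layer}

A layer works in periods of length $\Delta$. It may be started from any safe state, with each vehicle holding its curve of some plan. At the start of a period, each vehicle knows its own state, and vehicle $1$ also knows $U_0$. An arbitrary nominal controller gives vehicle $i$ a \emph{proposal} $\nu_i$, an admissible curve for the period that only this vehicle knows.

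The vehicles then exchange point-to-point messages in negligible time. Any message can be lost without notice to its sender, and a late message counts as lost. Finally, each vehicle executes an admissible curve for the whole period, chosen from the information it has. The layer is
\begin{itemize}
\item \emph{correct} if no collision occurs, whatever the proposals, the losses and the motion of the vehicle ahead;
\item \emph{least restrictive} if, in every period without losses, the proposals are executed whenever they extend to a plan.
\end{itemize}
The second notion follows \cite{colombo}. No correct layer can accept more proposals.

\subsection{Problem formulation}

\underline{\emph{Verification Problem}} (acceleration limits): Describe the safe states.

\underline{\emph{Resilience Problem}} (communication failures): Design a layer that is correct and least restrictive.

\underline{\emph{Merging Problem}} (traffic actions): Several platoons, with $M$ vehicles in total, drive on parallel free lanes. We are given a time $T$, a speed $w\in[0,V]$, and $M$ \emph{slots}, namely positions with equal spacing $d\ge\ell$, $d>0$. Decide whether the vehicles can occupy distinct slots at time $T$, all at speed $w$, with no collision in any lane during $[0,T]$. They can then change lane and form one platoon.

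\section{The safe set of a self-organized platoon}\label{sec:safe}

This section solves the Verification Problem for ordered limits and shows what goes wrong otherwise. We begin with a fact about one vehicle.

\subsection{Preliminaries on envelopes}

A \emph{ceiling} for vehicle $i$ is the minimum of finitely many curves $y$ with $\ddot y\le\alpha_i(\dot y)$. A \emph{floor} is the maximum of finitely many curves with $\ddot y\ge-\beta_i(\dot y)$. An admissible curve is both. The next result is a nonlinear version, in one variable, of Ilmanen's insertion lemma (see \cite{bernard}). Its proof uses the method of lower and upper solutions \cite{decoster}.

\begin{proposition}[Envelope]\label{pr:env}
On $[0,T]$ or $[0,\infty)$, every floor $g$ for vehicle $i$ has an admissible curve $E_i[g]\ge g$ such that $E_i[g]\le f$ for every ceiling $f\ge g$.
\end{proposition}

\begin{proof}
Drop the index, extend $\alpha,\beta$ continuously by constants outside $[0,V]$, and first work on $[0,T]$. For $\epsilon>0$ put $\theta=\sat((x-g(t))/\epsilon)$, where $\sat$ clips to $[-1,1]$, and consider
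\begin{equation}\label{eq:bvp}
\ddot x=\theta_+\,(\alpha(\dot x)+\epsilon)-\theta_-\,(\beta(\dot x)+\epsilon),
\end{equation}
with $x=g$ at $0$ and $T$. The right side is bounded and continuous, so Schauder's theorem gives a $C^2$ solution. Note that $\ddot x$ has the sign of $x-g$.

Suppose $\dot x<0$ on a maximal interval $(t_1,t_2)$. Either $t_1=0$ or $\ddot x(t_1)\le0$, so $x(t_1)\le g(t_1)$. Likewise $x(t_2)\ge g(t_2)$. This is impossible, because $x-g$ strictly decreases on the interval. As $g$ is $V$-Lipschitz, the same argument excludes $\dot x>V$.

Suppose $x-f>\epsilon$ somewhere, for a ceiling $f\ge g$. For one of the curves $y$ forming $f$, the function $x-y$ then has an interior maximum larger than $\epsilon$. There $\dot x=\dot y$ and $x-g>\epsilon$. Almost everywhere nearby,
\[
\ddot x-\ddot y\ge\alpha(\dot x)+\epsilon-\alpha(\dot y)>0,
\]
which contradicts maximality. The symmetric argument, applied to the curves forming $g$, gives $x\ge g-\epsilon$.

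By the Arzel\`a--Ascoli theorem, a subsequence of solutions converges in $C^1$ as $\epsilon\to0$. The integrated acceleration bounds pass to the limit. The limit is thus admissible, and it lies between $g$ and every $f$. For $[0,\infty)$, let $T\to\infty$ and take a diagonal subsequence.
\end{proof}

\subsection{Pairwise test and exactness analysis}

By \eqref{eq:tube}, every safe state passes the \emph{pairwise test}
\begin{equation}\label{eq:test}
L_j\le U_i\qquad\text{for all }0\le i<j\le M .
\end{equation}
The test lets a middle vehicle brake fully for one pair and accelerate fully for another, so its sufficiency needs proof. For identical vehicles with constant limits, part (i) below is essentially due to \cite{zhou}.

\begin{theorem}\label{th:pair}
Consider vehicles with dynamics \eqref{eq:model}.
\begin{itemize}
\item[(i)] If the limits are ordered, a state is safe if and only if it satisfies \eqref{eq:test}.
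\item[(ii)] On a free road, \eqref{eq:test} characterizes the safe states if and only if $\alpha_1\le\dots\le\alpha_{M-1}$ and $\beta_2\ge\dots\ge\beta_M$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume \eqref{eq:test} and put $f_i=\min_{0\le k\le i}U_k$. By \eqref{eq:ordera} and concavity of $U_0$, this is a ceiling for vehicle $i$, and $L_i\le f_i$. Starting from $x_{M+1}=-\infty$, define
\begin{equation}\label{eq:sweep}
x_i=E_i[\max(x_{i+1},L_i)],\qquad i=M,\dots,1 .
\end{equation}
The argument of $E_i$ is a floor by \eqref{eq:orderb}. Inductively $x_{i+1}\le f_{i+1}\le f_i$, so Proposition~\ref{pr:env} gives $x_i\le f_i$. Hence $L_i\le x_i\le U_i$, and the curves form a plan.

(ii) For sufficiency, take $x_M=L_M$ and $x_1=U_1$, and use \eqref{eq:sweep} for the other vehicles. This involves neither $\beta_1$ nor $\alpha_M$.

For necessity, suppose $\beta_{m+1}(v)>\beta_m(v)$ with $2\le m<M$. By continuity we may take $v\in(0,V)$. Give vehicle $m$ speed $v$ and fix a small $s>0$. Choose the neighboring states so that $U_{m-1}$ is tangent to $L_m$ at time $2s$, and $L_{m+1}-\delta$ is tangent to $L_m$ at time $s$. Place all other vehicles far from these and from each other.

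Convexity gives $U_{m-1}\ge L_m$. The three vehicles have speeds close to $v$ on $[0,2s]$, so $L_m-L_{m+1}$ is strictly convex there. For $\delta=0$, the convex functions $U_m-L_{m+1}$ and $U_{m-1}-L_{m+1}$ are therefore positive on $[0,2s]$ and increasing at $2s$. Thus \eqref{eq:test} holds for small $\delta>0$.

In a plan, $x_m-L_m$ is nonnegative and nondecreasing by \eqref{eq:tube}. It vanishes at $2s$, since $x_m\le U_{m-1}$. Then $x_m(s)=L_m(s)<L_{m+1}(s)$, a collision.

The condition on the $\alpha_i$ follows by the reflection $x\mapsto Vt-x$, which reverses the platoon and exchanges acceleration with braking.
\end{proof}

\begin{remark}[When common limits are needed]
For $M\ge3$, part (ii) shows that the test is exact for every arrangement of a fleet if and only if all vehicles have the same limits. The group model of \cite{liu} is thus the right one when cut-ins and merges may rearrange the vehicles. For a fixed arrangement, \eqref{eq:derate} suffices.
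\end{remark}

\subsection{Verification without self-organization}

One may hope to repair the test by checking triples, or groups of some fixed size. We show that this is impossible.

Our counterexamples have constant limits and take place in a bounded time window. We write them in a frame moving at speed $V/2$, with $V$ so large that the speed bounds are not reached in the window. The rescaling $x(t)\mapsto\vartheta^2x(t/\vartheta)$ preserves accelerations and multiplies speeds and durations by $\vartheta$. The examples therefore exist for every $V$, and fit within any period $\Delta$.

Let $y$ be a curve with $|\ddot y|\le\kappa<\gamma$, and let $s_1>\dots>s_k$ be interior times of the window. \emph{Upper gates} for $y$ with \emph{clearance} $\delta\in\mathbb R$ are vehicles $1,\dots,k$, with both limits equal to $\gamma$, whose states are chosen so that, in the window,
\[
U_j(t)=y(s_j)+\delta+\dot y(s_j)(t-s_j)+\tfrac{\gamma}{2}(t-s_j)^2 .
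\]
Any vehicle behind them must satisfy $x(s_j)\le y(s_j)+\delta$. Also,
\begin{equation}\label{eq:gate}
U_j(t)-y(t)\ge\delta+\tfrac{\gamma-\kappa}{2}(t-s_j)^2
\end{equation}
in the window. \emph{Lower gates} are defined by reflection. They drive behind and force $x(s_j)\ge y(s_j)-\delta$.

\begin{proposition}[Gates]\label{pr:gate}
Upper gates satisfy \eqref{eq:test} among themselves. Let $x$ satisfy $|\ddot x|\le\gamma$, be sufficiently $C^1$-close to $y$ and below every $U_j$ in the window, and keep constant speed afterwards. Then the gates have a plan that stays ahead of $x$. The reflected statements hold for lower gates.
\end{proposition}

\begin{proof}
Continue $y$ at constant speed. At the end of the window $\dot U_j>\dot y$, so $y+\delta\le U_j$ and $x\le U_j$ for all time. For $i<j$, the difference $U_i-U_j$ is affine in the window, positive at $s_j$ and negative at $s_i>s_j$. It is therefore positive before $s_j$. The admissible curve that follows $U_j$ until $s_j$, and $y+\delta$ afterwards, thus lies below $U_i$. Hence $L_j\le U_i$. Now apply \eqref{eq:sweep}, starting from $x_{k+1}=x$.
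\end{proof}

\begin{theorem}\label{th:slalom}
Let $M\ge3$ and $\gamma>1$. There is a platoon on a free road, with one vehicle having both limits equal to $1$ and all others having both limits equal to $\gamma$, and an unsafe state that becomes safe when any one vehicle is removed.
\end{theorem}

\begin{proof}
Put $n=M-1$ and use the window $[0,n+1]$. Let $\lambda$ interpolate linearly the values $\lambda(k)=(-1)^k$ for $0\le k<n$ and $\lambda(n)=\lambda(n+1)=0$. The weak vehicle starts at the initial state of a curve $y$ with $\ddot y=\sgn\lambda$. At each time $k=1,\dots,n$, place a gate for $y$ with clearance $-\delta<0$, upper for even $k$ and lower for odd $k$.

If $\phi(0)=\dot\phi(0)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int\lambda\ddot\phi\,dt=-\sum_{k=1}^n\mu_k(-1)^k\phi(k),
\end{equation}
where $\mu_k>0$ is the size of the jump of $\dot\lambda$ at $k$. For an admissible curve $x$ of the weak vehicle and $\phi=x-y$, the integrand is nonpositive. The gates require $(-1)^k\phi(k)\le-\delta$, which makes the right side positive. So the state is unsafe.

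Remove the weak vehicle. Upper and lower gates sit at different times, so for small $\delta$ they satisfy \eqref{eq:test} by \eqref{eq:gate} and Proposition~\ref{pr:gate}. Theorem~\ref{th:pair} gives a plan. The length $\ell$ freed by a removal only helps.

Remove instead the gate at $k_0$. Move the $n-1$ switching times $\frac12,\dots,n-\frac32$ of $y$ by amounts proportional to $\epsilon$. This gives an admissible $x=y+\epsilon\phi+O(\epsilon^2)$, where $\phi$ is any desired combination of the functions $(t-j+\frac12)_+$, $1\le j<n$. The map from coefficients to $(\phi(1),\dots,\phi(n))$ is triangular and injective. Since $\lambda$ vanishes at the switching times, its image is the hyperplane on which the right side of \eqref{eq:parts} is zero. As $\mu_{k_0}\ne0$, we can arrange $(-1)^k\phi(k)=-1$ for all $k\ne k_0$. By \eqref{eq:gate}, $x$ clears the extremal curve of each remaining gate by at least
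\[
-\delta+\tfrac{\gamma-1}{2}(t-k)^2+\epsilon-C\epsilon|t-k|-C\epsilon^2\ge\epsilon-\delta-C'\epsilon^2 ,
\]
with $C,C'$ independent of $\epsilon$. Take $\delta=\epsilon/2$, with $\epsilon$ small enough for every $k_0$, and apply Proposition~\ref{pr:gate}.
\end{proof}

The alternating certificate \eqref{eq:parts} is of the kind used for perfect splines \cite{karlin}. Related certificates drive both negative results of the next section.

\section{Resilient design with and without self-organization}\label{sec:design}

We now turn to the Resilience Problem and the Merging Problem. For each, we give a solution for ordered limits and then an obstruction for general limits.

\subsection{Resilience to communication failures}

Accepting new proposals means replacing one plan by another. If a message is lost, some vehicles follow the old plan and others the new one, and the mixture may collide. Agreement cannot be guaranteed over lossy links \cite{gray}.

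Ordered braking limits make agreement unnecessary. They provide a \emph{least} plan $B$, through which the platoon can pass one vehicle at a time. As in the demarcation protocol for databases \cite{barbara}, each party makes room before its neighbor uses it. In the strategy below, $L_i^+$ and $U_i^+$ are the extremal curves from the final state of $\nu_i$, and $B_{M+1}=Q_{M+1}=-\infty$.

\begin{algorithm}
\floatname{algorithm}{Resilient Strategy}
\caption{(one period, ordered braking limits)}\label{alg}
\begin{algorithmic}[1]
\Require a stored curve and a proposal $\nu_i$ in each vehicle.
\State Vehicle $M$ performs steps 2--4 at once. Vehicle $i<M$ performs them on receiving $(B_{i+1},Q_{i+1})$.
\State Store $B_i=E_i[\max(B_{i+1},L_i)]$.
\State If $Q_{i+1}\ne\textsf{fail}$, $Q_{i+1}\le\nu_i$ in the period and $Q_{i+1}\le U_i^+$ afterwards, let $Q_i$ be $\nu_i$ followed by $E_i[\max(Q_{i+1},L_i^+)]$. Otherwise let $Q_i=\textsf{fail}$.
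\State If $i>1$, send $(B_i,Q_i)$ to vehicle $i-1$. If $i=1$, $Q_1\ne\textsf{fail}$ and $Q_1\le U_0$, store $Q_1$ and send \textsf{commit} to vehicle $2$.
\State On receiving \textsf{commit}, vehicle $i$ stores $Q_i$ and, if $i<M$, forwards \textsf{commit} to vehicle $i+1$.
\State Each vehicle executes the curve it stored last.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:layer}
In the setting of Sec.~\ref{sec:layer}, suppose that \eqref{eq:ordera} or \eqref{eq:orderb} holds. Then there is a deterministic layer that is correct and least restrictive. It sends at most $2(M-1)$ messages per period, all between adjacent vehicles.
\end{theorem}

\begin{proof}
Assume \eqref{eq:orderb} and use Resilient Strategy~\ref{alg}. All arguments of $E_i$ are floors. Let $P$ be any plan. If $B_{i+1}\le P_{i+1}$, then $P_i$ is a ceiling above $\max(B_{i+1},L_i)$, so $B_i\le P_i$. By induction, $B$ lies below every plan. It is itself a plan, because a stored plan exists.

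If vehicle $1$ commits, the checks give $L_i^+\le Q_i\le U_i^+$ after the period. So $Q_i$ is admissible across the end of the period, and $Q$ is a plan.

Now let $P$ be the plan stored at the start. Wherever the exchange stops, the stored curves are, for some $0\le m\le M$,
\[
(P_1,\dots,P_m,B_{m+1},\dots,B_M)
\]
or
\[
(Q_1,\dots,Q_m,B_{m+1},\dots,B_M).
\]
Both are plans, since $B_{m+1}\le B_m$ and $B$ lies below every plan. They remain plans in the next period, as $U_0$ can only increase. This proves correctness.

If the proposals extend to a plan $P'$, the same induction shows that no check fails and $Q_i\le P'_i$. Without losses, all vehicles then execute their proposals.

Under \eqref{eq:ordera}, apply the reflection $x\mapsto Vt-x$. The reflected $U_0$ is a floor known to the vehicle that starts the sweep. It serves as $B_{M+1}$ and $Q_{M+1}$, and the proof is unchanged.
\end{proof}

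With reliable links, a central supervisor is correct and least restrictive for any limits. The next result shows that heterogeneity and message loss together rule this out.

\begin{theorem}\label{th:generals}
For every $\eta>0$ there are six vehicles with constant limits in $[1,1+\eta]$ that have the following property on a free road. For every $\Delta>0$ and every integer $R$, no deterministic layer as in Sec.~\ref{sec:layer} that sends at most $R$ messages in a loss-free period is both correct and least restrictive. This holds even with all-to-all links, messages of unlimited size, and the whole state known to every vehicle.
\end{theorem}

\begin{proof}
We construct a state in which vehicles $3$ and $4$ can jointly shift their positions at a certain time by order $\epsilon$, while their gap at that time is forced to be $O(\epsilon^2)$.

\emph{1) The state.} Take $1<\kappa<\gamma\le1+\eta$. Let $(\alpha_3,\beta_3)=(\kappa,1)$ and $(\alpha_4,\beta_4)=(1,\kappa)$, and let all other limits equal $\gamma$. Use the window $[-4,4]$, placed at the start of the first period, and put
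\[
\sigma=\frac{\kappa-1}{\kappa+1},\qquad s=-\frac{2+\sigma}{3},\qquad s'=2+\sigma .
\]
Then $-1<s<-\sigma$ and $1<s'<3$. Let $\ddot y=\kappa$ on $(-3,-\sigma)$, $\ddot y=-1$ on $(-\sigma,3)$, and $\ddot y=0$ elsewhere. Normalize $y$ by $y(-1)+y(1)=0$.

Write $\tilde x(t)=-x(-t)$. This operation exchanges the admissible curves of vehicles $3$ and $4$. The gap $D=y-\tilde y$ is even, with $\ddot D=-2$ for $|t|<\sigma$ and $\ddot D=\kappa-1$ for $\sigma<|t|<3$. The choice of $\sigma$ gives $D(1)=\dot D(1)=0$. Hence, for some $c>0$,
\begin{equation}\label{eq:D}
D(t)\ge c\,(|t|-1)^2\ \text{ on }[-4,4],\qquad \dot D(4)>0 .
\end{equation}
Vehicles $3$ and $4$ start at the states of $y$ and $\tilde y$. Vehicles $1,2$ are upper gates for $y$ at $s',s$. Vehicles $5,6$ are lower gates for $\tilde y$ at $-s',-s$. All clearances equal $\delta>0$. By Proposition~\ref{pr:gate}, there is a plan $P$ with $P_3=y$ and $P_4=\tilde y$.

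\emph{2) The gap is small.} Let $\lambda$ vanish outside $[-1,s']$ and have slopes $2,-1,1$ on $(-1,s)$, $(s,1)$, $(1,s')$. It is continuous, positive on $(-1,-\sigma)$ and negative on $(-\sigma,s')$. Integration by parts gives
\begin{equation}\label{eq:lever}
\int\lambda\ddot\phi\,dt=2\phi(-1)-3\phi(s)+2\phi(1)-\phi(s').
\end{equation}
In a collision-free motion, $\phi=x_3-y$ makes the integrand nonpositive and satisfies $\phi(s),\phi(s')\le\delta$. Thus $x_3(-1)+x_3(1)\le2\delta$. The same argument applies to $\tilde x_4$. Adding the two bounds and using $x_3\ge x_4$, we obtain
\begin{equation}\label{eq:thin}
0\le x_3(1)-x_4(1)\le4\delta .
\end{equation}

\emph{3) A second plan.} Choose an affine function $A$ such that $\phi=\dot y+A$ vanishes at $s$ and $s'$. On $[-3,3]$, $\phi$ is concave and piecewise linear with one kink, at $-\sigma$. Hence $\phi(1)>0$. Since $\lambda(-\sigma)=0$, \eqref{eq:lever} gives $\phi(-1)+\phi(1)=0$. The curve
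\[
z(t)=y(t+\epsilon)+\epsilon A(t)+C_1\epsilon^2
\]
is admissible for vehicle $3$, and $z=y+\epsilon\phi+C_1\epsilon^2+O(\epsilon^2)$. By \eqref{eq:D},
\[
z-\tilde z\ge c\,(|t|-1)^2-C\epsilon\bigl||t|-1\bigr|+(2C_1-C)\epsilon^2
\]
in the window, with $C$ independent of $\epsilon$ and $C_1$. This is nonnegative for a large fixed $C_1$.

Since $\phi(s)=\phi(s')=0$, the same estimate with \eqref{eq:gate} shows that $z$ and $\tilde z$ clear the gates if $\delta=C_2\epsilon^2$, for a large fixed $C_2$. Their initial states are wrong by $O(\epsilon)$. Correct this by adding cubics on $[-4,-7/2]$ that vanish to first order at $-7/2$. On that interval the accelerations are zero and all clearances are bounded away from zero, so the correction is allowed for small $\epsilon$. Proposition~\ref{pr:gate} and \eqref{eq:D} now give a plan $P'$ from the same state with
\begin{equation}\label{eq:far}
P'_3(1)-P_3(1)\ge\epsilon\phi(1)/2 .
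\end{equation}

\emph{4) A chain of runs.} We use the indistinguishability argument of the two generals problem \cite{gray,lynch}. Suppose the layer exists, and let the proposals be given by $P$. List the messages of the loss-free run in order of sending. Consider the runs that deliver the first $m$ of them and lose every other message. By determinism, the runs for $m$ and $m-1$ look the same to every vehicle except the receiver of message $m$. Build the same runs for $P'$. Join the two runs with $m=0$ by changing one proposal at a time.

We obtain a chain of at most $2R+6$ steps, each changing the executed curve of at most one vehicle. As the layer is least restrictive, the two ends execute $P$ and $P'$. As it is correct, every run satisfies \eqref{eq:thin}. A step that changes $x_3$ leaves $x_4$ fixed, so it changes $x_3(1)$ by at most $4\delta$. With \eqref{eq:far},
\[
\epsilon\phi(1)/2\le4(2R+6)\,C_2\epsilon^2 ,
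\]
which is false for small $\epsilon$.
\end{proof}

\begin{remark}[Scope of the obstruction]
The proof shows that $\Omega(\delta^{-1/2})$ messages are needed at clearance $\delta$, whereas Theorem~\ref{th:layer} needs ten for six vehicles at every clearance. It does not exclude layers that give up a fixed margin, or that use continuous feedback within a period.
\end{remark}

\subsection{Provably-correct merging}

In each lane, let $\hat U_i$ and $\hat L_i$ be the greatest and least admissible curves of vehicle $i$ on $[0,T]$ that end at position $0$ with speed $w$. They are obtained by integrating full acceleration and full braking backward in time, within the speed bounds. Define the \emph{range} $[q_i^-,q_i^+]$ of vehicle $i$ by
\begin{align}
q_i^-&=\max_{j\ge i}\ \max_{[0,T]}\,(L_j-\hat U_i)-i\ell,\nonumber\\
q_i^+&=\min_{1\le j\le i}\ \min_{[0,T]}\,(U_j-\hat L_i)-i\ell,\label{eq:range}
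\end{align}
where indices refer to the vehicle's own lane.

\begin{theorem}\label{th:merge}
Let the limits be ordered in each lane. A merge is feasible if and only if \eqref{eq:test} holds on $[0,T]$ in each lane and the vehicles can be matched to distinct slots within their ranges \eqref{eq:range}. For constant limits, this is decided with $O(M^2)$ arithmetic operations, for any number of lanes.
\end{theorem}

\begin{proof}
Fix a lane and final net positions $z_1\ge z_2\ge\cdots$. Put
\[
U_i'=\min(U_i,z_i+\hat U_i),\qquad L_i'=\max(L_i,z_i+\hat L_i).
\]
The conditions $L_j'\le U_i'$ for all $i\le j$ are necessary for reaching these positions. They are also sufficient, by \eqref{eq:sweep} with $L_i',U_i'$ in place of $L_i,U_i$, since a curve between $L_i'$ and $U_i'$ has the required states at both ends.

The inequality $z_j+\hat L_j\le z_i+\hat U_i$ holds automatically, because $\hat L_j(t)\le w(t-T)\le\hat U_i(t)$. The remaining inequalities are \eqref{eq:test} and $z_i-i\ell\in[q_i^-,q_i^+]$.

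By \eqref{eq:order} and comparison, $\hat U_i$ and $\hat L_i$ are nondecreasing in $i$. So $q_i^-$ and $q_i^+$ are nonincreasing in $i$. If a matching inverts two vehicles of a lane, exchanging their slots therefore keeps both within range. After all inversions are removed, $d\ge\ell$ gives $z_1\ge z_2\ge\cdots$. This proves the criterion.

For constant limits, each extremal curve has at most two polynomial pieces of degree at most two. Hence \eqref{eq:test} and \eqref{eq:range} cost $O(1)$ operations per pair. Intervals are matched to points greedily in $O(M^2)$ operations \cite{glover}.
\end{proof}

\begin{theorem}\label{th:hard}
Fix a rational $\eta\in(0,\frac12]$. With rational data written in binary, the Merging Problem is NP-hard for two platoons with constant limits in $[1-\eta,1+\eta]$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition} \cite{garey}: given positive integers $\omega_1,\dots,\omega_n$, are there signs with $\sum\pm\omega_i=0$? We may assume $n\ge2$ and $\omega_1>\dots>\omega_n$. Indeed, replace the $j$-th number $o_j$ of an instance with sum $S$ by the pair $2^jS+o_j$, $2^jS$. Going down from the largest $j$, any solution must give opposite signs to each pair.

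The idea is to make each lane a chain of levers that adds up the final positions of its vehicles with weights $\omega_i$.

\emph{1) The instance.} Take $T=8$, $V=40$, $w=20$ and $\ell=d$. Work in the frame moving at speed $w$, in backward time $r=8-t$; primes denote derivatives in $r$. All curves constructed below have relative speed less than $20$. The slots are $-dk$, $1\le k\le2n+2$. The two lanes are identical and have $n+1$ vehicles each. Put
\[
\mu_0=\sum_i\omega_i,\qquad \mu_i=\mu_{i-1}+\omega_i,\qquad h=\frac{\eta}{6n},
\]
\begin{equation}\label{eq:r}
\rho_i=1+ih,\qquad r_0=6,\qquad \mu_ir_i=\mu_{i-1}r_{i-1}+\omega_i\rho_i .
\end{equation}
Then $1<\rho_i<2$ and $6=r_0>\dots>r_n\ge7/2$. Let $d=c_0h/(n^3\mu_0)$, where $c_0$ is a small absolute rational constant.

Write $\kappa_i=\alpha_i+\beta_i$. Set $\alpha_1=\beta_1=1$ and, for $2\le i\le n$,
\begin{align}
\alpha_i&=\alpha_{i-1}-\kappa_{i-1}h\,\frac{r_{i-1}-\rho_{i-1}}{\rho_i\,r_{i-1}},\nonumber\\
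\beta_i&=\beta_{i-1}+\kappa_{i-1}h\,\frac{\rho_{i-1}}{r_{i-1}(r_{i-1}-\rho_i)}.\label{eq:ab}
\end{align}
By induction, each step changes each limit by an amount between $h/30$ and $3h$. All these limits are thus within $\eta/2$ of $1$. On $[0,7]$ define
\[
y_i(r)=\tfrac12\alpha_ir^2-\tfrac12\kappa_i(r-\rho_i)_+^2 .
\]
Comparing coefficients with \eqref{eq:ab} gives
\[
y_{i-1}-y_i=\begin{cases}\frac12(\alpha_{i-1}-\alpha_i)\,r^2,& r\le\rho_{i-1},\\[2pt]
\frac12(\beta_i-\beta_{i-1})(r-r_{i-1})^2,& r\ge\rho_i,\end{cases}
\]
and the difference is concave in between. So the two curves touch at $r_{i-1}$, and for an absolute $c>0$,
\begin{equation}\label{eq:clear}
y_{i-1}-y_i\ge c\,h\,(r-r_{i-1})^2\quad\text{on }[1,7].
\end{equation}
Extend $y_2,\dots,y_n$ to $[7,8]$ at constant speed. For $y_1$, keep its formula on $[0,8]$ and add $\frac12\kappa_1(r-6)_+^2$. This preserves \eqref{eq:clear} and the contacts, and all gaps are at least $ch$ on $[7,8]$. Vehicle $i\le n$ starts at the state of $y_i$ at $r=8$. Note that $y_1=U_1$ on $[6,8]$.

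Finally, put
\[
W=\sum_i\omega_i(2i-\tfrac12),\qquad \Theta=d\sum_i i\,\omega_i-d\,(W+\tfrac14).
\]
Vehicle $n+1$ has both limits equal to $1+\eta$. Its initial state is the one with
\begin{align*}
L_{n+1}(r)={}&y_n(r_n)+\Theta/\mu_n+y_n'(r_n)(r-r_n)\\
&-\tfrac12(1+\eta)(r-r_n)^2 .
\end{align*}
The recursion \eqref{eq:ab} is linear in the limits, so all data are rationals of polynomial size, computable in polynomial time.

\emph{2) A merge gives a partition.} Suppose vehicle $i$ of a lane reaches slot $k_i$. Its final net position is $z_i=-d(k_i-i)$. For $i\le n$, the function
\[
\lambda_i(r)=\mu_i(r_i-r)_+-\mu_{i-1}(r_{i-1}-r)_+
\]
is positive on $[0,\rho_i)$, negative on $(\rho_i,r_{i-1})$ and zero afterwards, by \eqref{eq:r}. Hence $\lambda_i\phi_i''\le0$ for $\phi_i=x_i-y_i$. Integrating, with $\phi_i(0)=z_i$ and $\phi_i'(0)=0$, we get
\begin{equation}\label{eq:chain}
\mu_i\phi_i(r_i)\le\mu_{i-1}\phi_i(r_{i-1})+\omega_iz_i .
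\end{equation}
We have $\phi_1(r_0)\le0$, since $y_1=U_1$ there. Absence of collisions gives $\phi_i(r_{i-1})\le\phi_{i-1}(r_{i-1})$ and $\phi_n(r_n)\ge\Theta/\mu_n$. Summing \eqref{eq:chain} yields $\Theta\le\sum\omega_iz_i$, that is,
\begin{equation}\label{eq:knap}
\sum_{i\le n}\omega_ik_i\le W+\tfrac14\quad\text{in each lane}.
\end{equation}
The slots are distinct and the weights strictly decrease. The two left sides of \eqref{eq:knap} therefore add up to at least $2W$, with equality only if the two vehicles numbered $i$ take slots $2i-1$ and $2i$, for every $i\le n$. Each left side is an integer, and so is $2W$. Hence both equal $W$, and the signs $2k_i-4i+1$ of one lane solve \textsc{Partition}.

\emph{3) A partition gives a merge.} Assign slots $2i-1,2i$ to the two vehicles numbered $i$ according to the signs, and arbitrarily for $i=n+1$. In each lane the $z_i$ are nonincreasing, $|z_i|\le(n+1)d$, and $\sum\omega_iz_i=\Theta+d/4$. All constants below are absolute.

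Let $\zeta=d/(16n\mu_0)$. Choose $\psi_i(r)=z_i+m_i(r-\rho_i)_+$ successively so that
\[
\psi_1(r_0)=0,\qquad \psi_i(r_{i-1})=\psi_{i-1}(r_{i-1})-\zeta\quad(2\le i\le n).
\]
By \eqref{eq:r}, $\psi_i$ satisfies \eqref{eq:chain} with equality. Since $\mu_0\le\mu_i\le2\mu_0$, summation gives $\psi_i(r_i)=O(nd)$, hence $m_i=O(nd)$, and
\begin{equation}\label{eq:last}
\psi_n(r_n)\ge(\Theta+d/8)/\mu_n\ge\Theta/\mu_n+\zeta .
\end{equation}

On $[0,7]$, obtain $x_i$ from $y_i$ by adding $z_i$ and moving the switching point $\rho_i$ to $\rho_i+m_i/\kappa_i$. For $i=1$, move the switching point $6$ by the same amount, and reset $\psi_1=0$ for $r\ge6$. Beyond both switching points, $x_1-y_1$ then equals $z_1+m_1(6-\rho_1)=0$, so we let $x_1=y_1$ on $[7,8]$. The curves $x_i$ are admissible and have the required final states. On $[0,7]$ they satisfy $x_i=y_i+\psi_i+O(n^2d^2)$.

For small $c_0$, no switching point lies in $[0,1]$, and there $x_{i-1}-x_i\ge z_{i-1}-z_i\ge0$. On $[1,7]$, \eqref{eq:clear} gives
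\begin{align}
x_{i-1}-x_i&\ge ch(r-r_{i-1})^2+\zeta\nonumber\\
&\qquad-Cnd\,|r-r_{i-1}|-Cn^2d^2\nonumber\\
&\ge\zeta-C'n^2d^2/h\ \ge\ 0\label{eq:est}
\end{align}
for small $c_0$. On $[7,8]$ and for $2\le i\le n$, let $x_i-y_i$ be the cubic that matches value and slope at $7$ and vanishes to first order at $8$. This cubic and its second derivative are $O(nd)$. The limits and the order are preserved, since $y_i''=0$ and the gaps are at least $ch$ there.

It remains to steer vehicle $n+1$. The function $G=x_n-L_{n+1}$ has $G''\ge\eta/2$, and $G(r_n)$ and $G'(r_n)$ are $O(nd)$. It therefore attains its minimum $G^*$ at some $r^*\in[3,7]$. By \eqref{eq:last}, the estimate \eqref{eq:est} also applies to $G$, centered at $r_n$ and with $\eta/4$ in place of $ch$. So $0\le G^*=O(nd)$.

Let $x_{n+1}=L_{n+1}$ on $[r^*,8]$ and $x_{n+1}=x_n-G^*$ on $[1,r^*]$. On $[0,1]$, let the gap $x_n-x_{n+1}$ be the monotone cubic with zero end slopes that joins $z_n-z_{n+1}\ge0$ to $G^*$. Its second derivative is $O(nd)$, below the reserve $\eta/2$ of this vehicle. This completes the merge.
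\end{proof}

\begin{remark}[Source of the hardness]
All vehicles have the same length, and there are only two lanes. By Theorem~\ref{th:merge}, the hardness is due to the unordered limits alone. The reduction gives weak NP-hardness, so it does not exclude efficient approximate tests.
\end{remark}

\section{Numerical example}\label{sec:example}

The failure of the pairwise test is visible at ordinary driving scales, and can be checked by hand. Consider the truck between two cars in Tab.~\ref{tab}, on a free road with $V=40$\,m/s.

\begin{table}[h]
\caption{An unsafe state that passes the pairwise test.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Vehicle & 1 & 2 & 3\\
\midrule
$x_i(0)$ [m] & $12$ & $0$ & $-1$\\
$\dot x_i(0)$ [m/s] & $18$ & $30$ & $34$\\
$\alpha_i$ [m/s$^2$] & $2$ & $2$ & $2$\\
$\beta_i$ [m/s$^2$] & $8$ & $4$ & $8$\\
\bottomrule
\end{tabular}
\end{table}

For $t\le4$\,s we have
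\begin{align*}
U_1-L_2&=3(t-2)^2,\\
U_2-L_3&=3t^2+2(t-1)^2-1,\\
U_1-L_3&=3(t-2)^2+2(t-1)^2-1 .
\end{align*}
These convex functions have minima $0$, $0.2$ and $0.2$\,m, so every pair passes. However, the truck must brake fully for two seconds, and $L_3(1)-L_2(1)=1$\,m. A collision is inevitable.

Under \eqref{eq:derate}, only $\beta_3$ changes, to $4$\,m/s$^2$. Then $U_2-L_3=3t^2-4t+1$ is negative at $t=2/3$\,s. The test rejects the state, and the layer of Theorem~\ref{th:layer} never lets the platoon reach it.

\section{Conclusions and future work}\label{sec:end}

For second-order vehicles with exact states, self-organization of the acceleration limits changes what can be guaranteed. Ordered limits give an explicit maximal safe set, a least restrictive layer that tolerates arbitrary message loss, and an exact merging test that is quadratic for constant limits. Arbitrarily small departures from the order can destroy each property. This supports the premise of \cite{liu}, and shows that for a fixed arrangement of vehicles the running minima \eqref{eq:derate} are enough.

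Several questions remain. With engine lag, our results are exact only for the specification in Remark~\ref{rem:lag}. Measurement noise and latency require margins that we have not quantified. It is also open whether merging two heterogeneous platoons is strongly NP-hard, and for exactly which limits a correct and least restrictive layer with boundedly many messages exists.

\end{document}
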